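# A Simpler Proof of the Sample Complexity Separation for Weak Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we simplify the proof of the theorem of Goldman, Kearns and Schapire that separates deterministic from randomized hypotheses in weak learning. They showed that deterministic hypotheses require $\Omega(\sqrt d)$ examples for every class of Vapnik-Chervonenkis dimension $d$, and that $O(d^{2/3})$ examples suffice for every distribution on $d$ points. We derive the lower bound from the variance of a sum of random signs, with no estimate of binomial probabilities. We derive the upper bound by expanding one product, with no hypothesis testing. The simpler argument also replaces $d^{2/3}$ by the optimal $\sqrt d$. Symmetric Boolean functions therefore need $\Theta(n)$ examples for strong learning, $\Theta(\sqrt n)$ for weak learning with deterministic hypotheses, and $\Theta(1)$ for weak learning with randomized hypotheses.

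## 1 Introduction

In this paper, we reconsider how many examples a learner needs in order to predict slightly better than a coin. Goldman, Kearns and Schapire [7] discovered that the answer depends on whether the hypothesis may itself flip coins. Their main theorem says that deterministic hypotheses need $\Omega(\sqrt d)$ examples for any class of Vapnik-Chervonenkis dimension $d$. Against this they set two upper bounds for distributions on $d$ points: $O(1)$ examples with randomized hypotheses, and $O(d^{2/3})$ with deterministic ones. Together these bounds separate three learning models on the class of symmetric functions [7, Theorems 8, 10 and 11, and Corollary 4].

Our motivation is that the original proofs for deterministic hypotheses use more than is needed. The lower bound reduces to an anti-concentration estimate for the binomial distribution, which is quoted. The upper bound shows that the sample covers enough probability, builds a randomized hypothesis, tests settings of its random bits on a second sample, and balances the two sample sizes. The exponent $2/3$ comes from this balancing.

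We prove each bound by one direct calculation about the set $E$ of unseen points on which the hypothesis errs.

- For the lower bound, we estimate $\Pr[E=A]$ for a fixed set $A$ and sum over large sets $A$. We need only Jensen's inequality and the fact that a sum of $d$ random signs has variance $d$.
- For the upper bound, the learner memorizes the sample and guesses once at each remaining point. We compute $\Pr[A\subseteq E]$, expand a product, and apply Markov's inequality.

These two proofs, Theorems 4 and 5, are the core of the paper. They also give more than the originals. The upper bound drops to $O(\sqrt d)$, and the two bounds match in their dependence on the failure probability $\delta$. The separation follows as Theorem 7.

One boundary case of the original statement needs correction. In [7, Theorem 11] the separation is stated for $0<\delta\le 1/2$. We prove it for every $\delta<1/2$, and show that its $\Omega(\sqrt n)$ clause is false at $\delta=1/2$. Finally, for completeness, we obtain the linear lower bounds of [7] from a short counting argument whose ingredients are known.

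## 2 Definitions

A *concept class* $C_n$ is a set of functions from $\{0,1\}^n$ to $\{0,1\}$. A learner using $m$ examples receives points $x_1,\dots,x_m$, drawn independently from an unknown distribution $D$ and labeled by an unknown *target* $c\in C_n$. We write $S=\{x_1,\dots,x_m\}$ and $p_x=D(x)$.

The learner may always use random bits. Its output $h$ is a *deterministic hypothesis* if it is a function of the input point alone, and a *randomized hypothesis* if it may use fresh random bits at each prediction. The *error* of $h$ is $\mathrm{err}(h)=\Pr[h(x)\ne c(x)]$, taken over $x\sim D$ and any such fresh bits. We say that $h$ has *advantage* $\gamma$ if $\mathrm{err}(h)\le \frac12-\gamma$.

For every target and distribution, a *strong* learner must achieve error at most $\epsilon$ with probability at least $1-\delta$. A *weak* learner must achieve advantage $1/q(n)$ with that probability, for some polynomial $q$.

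A set $T$ is *shattered* if the concepts of $C_n$ induce all $2^{|T|}$ labelings of it. The largest size of a shattered set is $\mathrm{VCD}(C_n)$. We write $u_+=\max(u,0)$ and take $0^0=1$.

As in [6, 7], our lower bounds use the *random target experiment* on a shattered set $T$. The distribution $D$ is uniform on $T$, and the target induces a uniformly random labeling of $T$. If a learner fails with some probability in this experiment, then it fails with at least that probability on some fixed target.

**Lemma 1** *In the random target experiment, conditioned on the labeled sample and the learner's random bits, the labels on $T\setminus S$ are independent fair bits.*

**Proof:** The labels are independent of one another, of the sample points and of the learner's bits. The conditioning reveals only the labels on $S$. ■

## 3 Previous Work

The closest work is that of Goldman, Kearns and Schapire [7], and both learning rules below are theirs. They analyzed the rule of our Theorem 5 only for the uniform distribution [7, Theorem 9], and used a different algorithm for general distributions. We know of no later proof of their separation, and of no earlier $O(\sqrt d)$ bound for general distributions on $d$ points.

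Blanc, Hayderi, Koch and Tan [4, Claim A.1] also use memorization with random guesses to compare weak and strong learning. Blanc [3] fixes the random bits of a hypothesis at a cost in error of $O(\sqrt{p_{\max}\log(1/\delta)})$, where $p_{\max}$ is the largest weight of a point. Our argument needs no bound on $p_{\max}$.

The binomial estimate quoted in [7] has elementary proofs. One can bound the central binomial coefficient, or use the combinatorial argument of Kuszmaul [8], who reaches smaller probabilities by dividing the coins into blocks. Our lower bound needs neither step, and one calculation covers both constant and small $\delta$.

Bounding an exponential moment by a product over points is a method from the study of the *missing mass* $1-D(S)$. See McAllester and Schapire [10], McAllester and Ortiz [9], and Berend and Kontorovich [2]. The last two papers obtain the product from negative association and then estimate each factor with some care. We obtain it by expansion, and choose the exponent so that the factors simplify. Their general deviation bound, of order $m^{-1/2}$, would not suffice here: against a gain of order $m/d$, it again gives $m\approx d^{2/3}$.

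Section 7 combines the counting argument of Benedek and Itai [1] with a correlation bound from the theory of statistical queries (Blum et al. [5], Szörényi [11]). We claim no new idea in that section.

## 4 Simple Bounds

We first dispose of the two outer models in the separation. Both results are known [6, 7].

**Theorem 2** *If $D$ is supported on at most $d$ points, then $\lceil\log_2(1/\delta)\rceil$ examples yield a randomized hypothesis of advantage $1/(4d)$ with probability at least $1-\delta$. If $\mathrm{VCD}(C_n)\ge2$ and $\delta\le1/2$, then every weak learner needs at least one example.*

**Proof:** Predict the known label on $S$ and flip a fresh coin elsewhere. The error is $\frac12-\frac12D(S)$. The points of weight less than $1/(2d)$ have total weight at most $1/2$, so $D(S)\ge1/(2d)$ except with probability $2^{-m}$.

For the second claim, label two shattered points at random and give them weights $t$ and $1-t$, with $t$ uniform in $[0,1]$. The error of any fixed hypothesis is symmetric about $1/2$. For some labeling and some $t$ it equals $1/2$, so by continuity it lies in $(\frac12-\gamma,\frac12+\gamma)$ with positive probability for each $\gamma>0$. A learner with no examples therefore has advantage $\gamma$ with probability less than $1/2$. ■

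**Theorem 3** *Let $d=\mathrm{VCD}(C_n)\ge1$ and $\beta=\frac12-\epsilon>0$. For some target and distribution, a learner using $m\le\beta d$ examples achieves error at most $\epsilon$ with probability at most $1/(\beta^2d)$.*

**Proof:** Run the random target experiment on $d$ points and condition as in Lemma 1. The unseen points contribute independent terms to the error, each in $[0,1/d]$ and of mean $1/(2d)$. Their sum has mean at least $(d-m)/(2d)\ge\epsilon+\beta/2$ and variance at most $1/(4d)$. Apply Chebyshev's inequality. ■

## 5 Tight Bounds for Deterministic Hypotheses

We come to the main lower bound. With no examples, the error set is a uniformly random subset of $T$. Seeing $m$ distinct points multiplies the probability of a set $A$ by $2^m$ if they all miss $A$, and by zero otherwise. When $A$ is about half of $T$, these two effects nearly cancel.

**Theorem 4** *Let $d=\mathrm{VCD}(C_n)\ge1$, and let $D$ be uniform on a shattered set $T$ of size $d$. For every learner that uses $m$ examples and outputs a deterministic hypothesis, there is a target such that*
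$$\Pr\Big[\mathrm{err}(h)\ge\frac12\Big]\;\ge\;\frac12\Big(1-\frac{\sqrt d+2m}{d}\Big)_+^m\;\ge\;\frac12-\frac m{\sqrt d}.$$
*In particular, weak learning with deterministic hypotheses requires at least $(\frac12-\delta)\sqrt d$ examples.*

**Proof:** Run the random target experiment, and let $E=\{x\in T\setminus S: h(x)\ne c(x)\}$. Since $h$ is deterministic, Lemma 1 shows that, given the sample points, $E$ is a uniformly random subset of $T\setminus S$.

Fix $A\subseteq T$. With probability at least $\big((d-|A|-m)/d\big)_+^m$, the sample points are distinct and miss $A$. In that case $E=A$ with probability $2^{m-d}$. Hence
$$\Pr[E=A]\;\ge\;2^{-d}f(2|A|-d),\qquad\text{where}\quad f(z)=\Big(1-\frac{z+2m}{d}\Big)_+^m .$$

For a uniformly random $A$, the quantity $Z=2|A|-d$ is a sum of $d$ independent signs. So $Z$ is symmetric, and $\mathbb E|Z|\le\sqrt{\mathbb E Z^2}=\sqrt d$. The function $f$ is nonnegative, nonincreasing and convex. Summing over $|A|\ge d/2$ and applying Jensen's inequality gives
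$$\Pr\big[|E|\ge d/2\big]\;\ge\;\mathbb E\big[f(Z)\mathbf 1_{Z\ge0}\big]\;\ge\;\tfrac12\,\mathbb E f(|Z|)\;\ge\;\tfrac12 f(\sqrt d).$$
Since $\mathrm{err}(h)\ge|E|/d$, the first inequality follows.

The second inequality is trivial unless $s=m/\sqrt d\le1/2$. In that case Bernoulli's inequality gives $f(\sqrt d)\ge1-s-2s^2\ge1-2s$. ■

For the upper bound, let $D$ be any distribution on a set $T$ of $d$ points, some of which may have weight zero. The rule *memorize and guess* chooses a function $g$ whose values on $T$ are independent fair bits, independent of the sample. It outputs the hypothesis that equals $c$ on $S$ and $g$ elsewhere. Because $g$ is chosen once and stored, this hypothesis is deterministic.

If $T$ is known, $g$ is a table of $d$ bits. If only $d$ is known, we use a standard construction [12]: identify $\{0,1\}^n$ with the field of $2^n$ elements, choose a uniformly random polynomial $Q$ of degree less than $d$, and let $g(x)$ be the first bit of $Q(x)$. By interpolation, the values of $g$ at any $d$ points are independent fair bits. In both cases the running time is polynomial in $n$, $d$ and $m$.

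**Theorem 5** *Let $L=\ln(1/\delta)$ and $m\ge1$. For every target and every distribution on $d$ points, memorize and guess achieves*
$$\mathrm{err}(h)\;\le\;\frac d{2d+m}+\frac Lm \tag{1}$$
*with probability at least $1-\delta$. If $m\ge3\sqrt{dL}+4L$, this gives advantage $m/(8d+4m)$.*

**Proof:** Let $E\subseteq T$ be the set on which $h$ errs. A set $A\subseteq T$ lies in $E$ exactly when the sample misses $A$ and all guesses on $A$ are wrong. Thus
$$\Pr[A\subseteq E]\;=\;2^{-|A|}\big(1-D(A)\big)^m\;\le\;\prod_{x\in A}\frac{e^{-mp_x}}2 .$$
Expanding $e^{m\,\mathrm{err}(h)}=\prod_{x\in E}\big(1+(e^{mp_x}-1)\big)$ and taking expectations, we get
$$\mathbb E\,e^{m\,\mathrm{err}(h)}\;=\;\sum_{A\subseteq T}\Pr[A\subseteq E]\prod_{x\in A}(e^{mp_x}-1)\;\le\;\prod_{x\in T}\Big(1+\frac{1-e^{-mp_x}}2\Big).$$
The logarithm of the last product is at most
$$\frac12\sum_{x\in T}(1-e^{-mp_x})\;\le\;\frac d2\big(1-e^{-m/d}\big)\;\le\;\frac{md}{2d+m}.$$
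The first step here is concavity. The second is $1-e^{-u}\le 2u/(2+u)$ for $u\ge0$, a rearrangement of $\tanh(u/2)\le u/2$. Markov's inequality now gives (1).

Finally, $d/(2d+m)=\frac12-2\gamma$ for $\gamma=m/(8d+4m)$. If $m\ge3\sqrt{dL}+4L$, then $m(m-4L)\ge8dL$, which is equivalent to $L/m\le\gamma$. ■

The advantage in Theorem 5 is at least $1/(12d)$, so the rule is an efficient weak learner whenever $d$ is polynomial in $n$. This proves [7, Theorems 9 and 10]. For fixed $\delta$, taking $m$ of order $d^{2/3}$ also recovers the advantage of order $d^{-1/3}$ obtained there.

The separation uses only fixed $\delta$, but the two theorems agree over a much wider range.

**Corollary 6** *Let $d=\mathrm{VCD}(C_n)\ge16$ be polynomial in $n$, and let $e^{-d}\le\delta\le1/4$. Weakly learning $C_n$ with deterministic hypotheses against all distributions on $d$ points has sample complexity $\Theta(\sqrt{d\ln(1/\delta)})$.*

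**Proof:** Since $L\le d$, Theorem 5 shows that $\lceil7\sqrt{dL}\rceil$ examples suffice. Conversely, if $m>d/8$ then $m>\sqrt{dL}/8$. Otherwise $u=(\sqrt d+2m)/d\le1/2$, so $1-u\ge e^{-2u}$. With $s=m/\sqrt d$, Theorem 4 gives $s\ge1/4$ and $2\delta\ge e^{-2s-4s^2}$. Hence $L/2\le\ln\frac1{2\delta}\le2s+4s^2\le12s^2$, and $m\ge\sqrt{dL/24}$. ■

We can now assemble the separation. A Boolean function is *symmetric* if its value depends only on the number of ones in its input.

**Theorem 7** *Fix $0<\epsilon<1/2$ and $0<\delta\le1/2$. The sample complexity of the class of symmetric functions on $\{0,1\}^n$ is:*

1. *$\Theta(n)$ for strong learning;*
2. *$\Theta(\sqrt n)$ for weak learning with deterministic hypotheses, provided $\delta<1/2$;*
3. *$\Theta(1)$ for weak learning with randomized hypotheses.*

**Proof:** Replace each input by its number of ones. The target becomes a function on $d=n+1$ points, and $D$ becomes a distribution on those points. The upper bounds follow from Theorems 5 and 2. For strong learning, note that the right side of (1) is at most $(d+L)/m$.

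A set containing one input with each number of ones is shattered, and the class has $2^{n+1}$ members, so its dimension is $n+1$. The lower bounds are then Theorems 3, 4 and 2, respectively. ■

## 6 Limitations at Confidence One Half

The proviso in the second part of Theorem 7 cannot be dropped. This section is not needed for any of the bounds above.

**Theorem 8** *For every target and every distribution on $d\ge2$ points, memorize and guess with two examples has advantage $1/(4d^4)$ with probability at least $1/2$.*

**Proof:** Let $a\ge b$ be the two largest weights. If $b<1/(4d)$, then $a>3/4$. With probability more than $3/4$ the heaviest point is seen, and the error is then below $1/4$. So assume $b\ge1/(4d)$, and put $\eta=1/(2d^4)\le b$.

Write $1-2\,\mathrm{err}(h)=W+Y$. Here $W=D(S)$, and $Y=\sum_{x\in T\setminus S}\pm p_x$ has independent fair signs. For any $S$ with $W\ge\eta$, symmetry gives
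$$\Pr[W+Y\ge\eta\mid S]=\tfrac12+\tfrac12\Pr\big[|Y|\le W-\eta\;\big|\;S\big].$$
Also $\Pr[W<\eta]\le\Pr[p_{x_1}<\eta]\le d\eta=1/(2d^3)$.

With probability $2ab\ge1/(2d^2)$, the sample consists of the two heaviest points, and then $W-\eta\ge a$. In that case, reverse the signs of $Y$ one at a time in a fixed order. This moves from $Y$ to $-Y$ in steps of size at most $2a$, so one of the at most $d$ sums visited lies in $[-a,a]$. Each of these sums is distributed as $Y$, so $\Pr[|Y|\le a\mid S]\ge1/d$. Altogether,
$$\Pr[W+Y\ge\eta]\;\ge\;\frac12\Big(1-\frac1{2d^3}\Big)+\frac12\cdot\frac1{2d^2}\cdot\frac1d\;=\;\frac12 .\qquad■$$

Taking $d=n+1$, two examples suffice to weakly learn symmetric functions with deterministic hypotheses at $\delta=1/2$. This does not affect [7, Theorem 8], which is asserted only for $\delta$ up to an unspecified constant.

## 7 Classes with Large Weak Sample Complexity

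Goldman, Kearns and Schapire also show that some classes of dimension $\Theta(n)$ need $\Omega(n)$ examples even with randomized hypotheses [7, Theorems 12 and 16]. One argument covers both of their constructions. Write $\chi_c=(-1)^c$, and let $\langle u,v\rangle$ be the average of $u(x)v(x)$ over $\{0,1\}^n$.

**Theorem 9** *Let $\gamma>0$, and suppose $\langle\chi_c,\chi_{c'}\rangle\le\gamma^2$ for all distinct $c,c'\in C_n$. Consider a learner that sees at most $m$ labels, at random points or at points of its own choice. If for every target it achieves advantage $\gamma$ on the uniform distribution with probability at least $1-\delta$, then*
$$2^m\ge(1-\delta)\gamma^2|C_n|.$$

**Proof:** Given a possibly randomized hypothesis $h$, let $H(x)=\mathbb E(-1)^{h(x)}\in[-1,1]$. Advantage $\gamma$ on $c$ means that $\langle H,\chi_c\rangle\ge2\gamma$. Suppose this holds for $K$ concepts, and let $F$ be the sum of their functions $\chi_c$. By the Cauchy-Schwarz inequality,
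$$4\gamma^2K^2\le\langle H,F\rangle^2\le\langle F,F\rangle\le K+\gamma^2K^2,$$
so $K\le1/\gamma^2$.

Now fix the learner's random bits and the sequence of random points. The output is determined by at most $m$ binary answers, so it takes at most $2^m$ values as the target varies. The learner thus succeeds on at most $2^m/\gamma^2$ targets. Averaging over the choices we fixed completes the proof. ■

**Corollary 10** *For fixed $0<\delta<1$, weakly learning the parity functions on $n$ variables requires $n-O(\log n)$ labels, even with randomized hypotheses, membership queries and the uniform distribution.*

**Proof:** The $2^n$ parities have pairwise orthogonal functions $\chi_c$. Apply Theorem 9 with $\gamma=1/q(n)$. ■

The $2^n$ parities shatter the $n$ unit vectors, so their dimension is $n$. Corollary 10 therefore implies the statements of [7, Theorems 12 and 16].

Theorem 9 also applies to a class of $2^{kn}$ independent uniformly random concepts, for a fixed integer $k\ge1$. Hoeffding's inequality says that the mean of $N$ independent fair signs exceeds $t>0$ with probability at most $e^{-Nt^2/2}$. So all pairwise inner products are at most $2^{-n/3}$, except with probability $2^{2kn}\exp(-2^{n/3}/2)$. Almost every such class therefore needs $kn-O(\log n)$ examples, while its dimension is at most $kn$.

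## 8 Toward a Characterization for Deterministic Hypotheses

For distributions on $d$ points, Corollary 6 determines the price of a deterministic hypothesis. For unrestricted distributions and fixed $\delta<1/2$, that price depends on more than the dimension. Symmetric functions attain the smallest possible order, $\sqrt d$, while parities need order $d$.

If a class needs $r$ examples with randomized hypotheses, then by Theorem 4 it needs $\Omega(r+\sqrt d)$ with deterministic ones. Both of these classes meet that bound. We do not know whether every class of polynomial dimension does.
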